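# OPTIMAL GLOBAL RATES OF CONVERGENCE IN WEAKLY IDENTIFIED PARTLY LINEAR MODELS WITH MANY COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations on $(X,Z,Y)\in[0,1]^d\times\mathbb R^p\times\mathbb R$, where $E(Y\mid Z,X)=\beta^TZ+\phi(X)$. Assume that $\phi$ lies in a known Hölder ball of order $k>d/2$ and that the density of $X$ is bounded away from zero and infinity. The vector $\beta$ is unrestricted. The only assumption on $Z$ is an identifiability inequality, whose constant $\kappa\le1/2$ may tend to zero. Set $\nu=n\kappa$ and $\gamma=k/(2k+d)$, and let $1\le p\le\nu$. For errors with bounded conditional variance, the minimax $L_\infty$ risk for $\phi$ is shown to be of exact order
$$(\log n/n)^\gamma+(\log(ep)/\nu)^\gamma+(p/\nu)^{k/d}.$$
For $2\le q<\infty$ and errors with bounded conditional $q$th moments, the minimax $L_q$ risk is of exact order
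$$n^{-\gamma}+\nu^{-\gamma}\min\{1,p\nu^{-d/(2k+d)}\}^{1/q}+(p/\nu)^{k/d+1/q}.$$
The $L_\infty$ formula fails when $2k<d$.

**Keywords.** Partly linear models; weak identification; many covariates; minimax risk; uniform convergence; heavy tails.

## 1 Introduction

Let $Y$ be a real response, and let $X\in[0,1]^d$ and $Z\in\mathbb R^p$ be covariates. We study the estimation of the smooth function $\phi$ in the partly linear model
$$E(Y\mid Z,X)=\beta^TZ+\phi(X).\tag{1.1}$$

When $\phi$ is the object of interest, $Z$ is typically a list of controls, such as group indicators and their interactions. The list may be long, and its coefficients need not be sparse. Some combination of the controls may also be nearly a function of $X$, so that $\phi$ is only weakly identified.

For fixed $p$, the basic theory goes back to Chen [7] and Speckman [14], among others. For $p=1$, Truong [16] showed that a local polynomial estimate of $\phi$ attains the rates of Stone [15], namely $n^{-k/(2k+d)}$ in $L_2$ and $(\log n/n)^{k/(2k+d)}$ in $L_\infty$. He assumed that $\phi$ and $E(Z\mid X)$ have $k>d/2$ bounded derivatives and, for $L_\infty$, that $Z$ and the errors have exponential moments. Difference-based estimates with optimal rates were given by Wang, Brown and Cai [19] and Levine [10]. Cattaneo et al. [5] developed a uniform theory for partitioning estimates.

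Xie and Huang [20] allowed $p=o(\sqrt n)$. Müller and van de Geer [12] and Yu, Levine and Cheng [21] allowed $p>n$ when $\beta$ is sparse and $Z$ is bounded or sub-Gaussian. These three papers keep the covariance of $Z$, adjusted for $X$, bounded away from singularity, and their $L_2$ bounds for $\phi$ include the error of estimating $\beta$. Cattaneo, Jansson and Newey [6] allowed unrestricted controls whose number is proportional to $n$, but for a target of fixed dimension.

We know of no result that determines how the optimal global rates depend jointly on the number of unrestricted controls and on the strength of identification. This paper does so, up to constant factors, for $2k>d$ and every $L_q$ norm with $2\le q\le\infty$. The conditions are a Hölder bound on $\phi$, bounds on the density of $X$, a moment bound on the errors and one identifiability inequality. No moments of $Z$ and no smoothness of $E(Z\mid X)$ are needed. For the $L_\infty$ rate, bounded conditional variance of the errors is enough.

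Section 2 constructs the estimates. Section 3 states the conditions and theorems and discusses them. Section 4 contains the proofs.

## 2 Method

Let $(X_i,Z_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Z,Y)$. We write $|\cdot|_r$ for the $\ell_r$ norm of a vector and $\|\cdot\|_q$ for the $L_q$ norm on $[0,1]^d$. In vector expressions a function $g$ stands for $(g(X_1),\dots,g(X_n))^T$. Thus
$$\mathbf Y=\mu+\varepsilon,\qquad \mu=\mathbf Z\beta+\phi,$$
where $\mathbf Z$ is the $n\times p$ matrix with rows $Z_i^T$.

The usual procedure estimates $\beta$ and then smooths the residuals. In our setting $\beta$ need not be consistently estimable. However, if $\mathbf Z^Tw=0$, then $w^T\mathbf Y=w^T\phi+w^T\varepsilon$ whatever $\beta$ is. We therefore search among such weights for those that best reproduce $\phi(x)$. This is the minimax linear approach of Donoho [8]; see also Armstrong and Kolesár [1].

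Fix $k,L>0$ and set $k_0=\lceil k\rceil-1$. Let $\mathcal H$ consist of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,k_0$ are bounded by $L$, those of order $k_0$ being Hölder continuous with exponent $k-k_0$ and constant $L$. Put
$$\operatorname{bias}(w,x)=\sup_{g\in\mathcal H}|w^Tg-g(x)|.$$
Let $w(x)$ be the unique minimizer of $\operatorname{bias}(w,x)^2+|w|_2^2$ subject to $\mathbf Z^Tw=0$. Our first estimate is
$$\hat\phi(x)=w(x)^T\mathbf Y.$$

The second estimate, $\tilde\phi$, is designed for $L_\infty$ loss and heavy-tailed errors. When $1/h$ is an integer, divide $[0,1]^d$ into cubes of side $h$, called $h$-cubes. Let $V_h$ be the space of functions that are polynomials of degree at most $k_0$ on each $h$-cube. Set $\eta=1/\lceil n^{1/(2k)}\rceil$, and let $\Pi y\in V_\eta$ be a least squares fit to $y\in\mathbb R^n$.

With $\kappa$ as in Condition 4 below, $\nu=n\kappa$, and $M\ge1$ a large constant, put
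$$h_0=\max\left\{\left(\frac{\log n}{n}\right)^{1/(2k+d)},\ \left(\frac{\log(ep)}{\nu}\right)^{1/(2k+d)},\ \left(\frac{Mp}{\nu}\right)^{1/d}\right\}.\tag{2.1}$$
If $h_0>1$, set $\tilde\phi=0$. Otherwise let $h=1/\lfloor1/h_0\rfloor$ and proceed as follows, breaking ties measurably.

1. Let $\tilde b$ minimize $|(I-\Pi)(\mathbf Y-\mathbf Zb)|_2$. Let $\tilde g$ minimize $|\mathbf Y-\mathbf Z\tilde b-g|_1$ over $V_\eta$. Set $\hat\mu=\mathbf Z\tilde b+\tilde g$.

2. Fix points in the open unit cube at which polynomial interpolation of degree $k_0$ is uniquely solvable. Rescale them to each $h$-cube, and call the resulting points nodes. At a node $x$, choose $w$ to minimize
$$v(w)=\max\{|w|_2,\sqrt p\,|w|_\infty\}$$
subject to $\mathbf Z^Tw=0$ and $\operatorname{bias}(w,x)\le Mh^k$. Take $w=0$ if these constraints are infeasible.

3. With $\tau=v(w)^2/h^k$ and $\psi_\tau(u)=\max\{-\tau,\min(u,\tau)\}$, assign to the node the value
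$$w^T\hat\mu+\sum_i\psi_\tau\big(w_i(Y_i-\hat\mu_i)\big).\tag{2.2}$$
Interpolate these values in $V_h$ and truncate to $[-L,L]$ to obtain $\tilde\phi$.

Bounding the influence of each observation, as in (2.2), follows the idea of Catoni [4].

## 3 Results

The first two conditions are the usual ones of nonparametric regression.

**Condition 1** $\phi\in\mathcal H$.

**Condition 2** $X$ has a density $f$ on $[0,1]^d$ with $B^{-1}\le f\le B$, where $B\ge1$.

The next condition concerns the error $\varepsilon=Y-\beta^TZ-\phi(X)$. It involves an exponent $r\ge2$ and a constant $\sigma>0$.

**Condition 3** $E(|\varepsilon|^r\mid Z,X)\le\sigma^r$.

The last condition measures the strength of identification. Put $\ell(u)=\min(u^2,1)$, and note that $\ell(u+u')\le2\ell(u)+2\ell(u')$.

**Condition 4** For every $b\in\mathbb R^p$ and every measurable function $g$,
$$E\,\ell\big(g(X)-b^TZ\big)\ge\kappa\,E\,\ell\big(g(X)\big).$$

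Define the minimax risk $R_q=\inf_T\sup E\|T-\phi\|_q$. The infimum is over all estimates. The supremum is over all distributions satisfying (1.1) and Conditions 1–4, with $r=q$ if $q<\infty$ and $r=2$ if $q=\infty$.

Throughout, $\nu=n\kappa$ and $\gamma=k/(2k+d)$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $k,d,L,B,\sigma$ and $q$. In particular, they do not depend on $n$, $p$ or $\kappa$.

The $L_q$ rates are as follows; the proof is in subsection 4.1.

**Theorem 1** *Suppose $2k>d$, $2\le q<\infty$, $0<\kappa\le1/2$ and $1\le p\le\nu$. Under Conditions 1–4 with $r=q$,*
$$R_q\asymp n^{-\gamma}+\nu^{-\gamma}\min\{1,p\nu^{-d/(2k+d)}\}^{1/q}+(p/\nu)^{k/d+1/q}.$$
*The rate is attained by $\hat\phi$, which uses only $k$ and $L$.*

The $L_\infty$ rate requires only a bounded conditional variance. It is proved in subsection 4.2.

**Theorem 2** *Suppose $2k>d$, $0<\kappa\le1/2$ and $1\le p\le\nu$. Under Conditions 1–4 with $r=2$,*
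$$R_\infty\asymp\left(\frac{\log n}{n}\right)^\gamma+\left(\frac{\log(ep)}{\nu}\right)^\gamma+\left(\frac p\nu\right)^{k/d}.$$
*The rate is attained by $\tilde\phi$, which also uses $\kappa$, when $M$ is a sufficiently large constant.*

The restriction on $k$ cannot be dropped from Theorem 2, even for one covariate and fixed $\kappa$. This is shown in subsection 4.3.

**Theorem 3** *Suppose $2k<d$, $p=1$ and $\kappa=1/22$. Under Conditions 1–4 with $r=2$, we have $R_\infty\ge cn^{-4\gamma^2}$ for all large $n$. Here $4\gamma^2<\gamma$.*

**Remarks**

1. Condition 4 is a moment-free form of the inequality $E\operatorname{var}(Z\mid X)\succeq\kappa EZZ^T$. Let $Z'$ be a conditionally independent copy of $Z$ given $X$. Suppose that, for some $0<\kappa_0\le1$,
$$E\ell\big(b^T(Z-Z')\big)\ge\kappa_0E\ell(b^TZ)\quad\text{for all }b.\tag{3.1}$$
If $I$ is the left side of Condition 4, the left side of (3.1) is at most $4I$. Hence $E\ell(g(X))\le2I+2E\ell(b^TZ)\le10I/\kappa_0$, and Condition 4 holds with $\kappa=\kappa_0/10$. For example, if $Z$ given $X$ is normal with an arbitrary mean function and constant covariance $\Sigma\succeq\kappa_1EZZ^T$, where $\kappa_1\le1$, then (3.1) holds with $\kappa_0$ an absolute multiple of $\kappa_1$.

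2. Every fixed distribution with $E|Z|_2^2<\infty$ and $E\operatorname{var}(Z\mid X)$ nonsingular satisfies (3.1) for some $\kappa_0>0$. Indeed, by compactness of the unit sphere, the left side is at least a multiple of $\min(|b|_2^2,1)$, while $E\ell(b^TZ)$ is at most such a multiple. So, for a design on a cube, Theorems 1 and 2 give the rates of Truong [16] under weaker assumptions, using different estimates. An identifiability assumption is implicit in [16], since $\phi$ is not identified when $Z$ is a nonzero smooth function of $X$.

3. For $p=1$ the theorems read
$$R_2\asymp n^{-\gamma}+(n\kappa)^{-1/2},\qquad R_\infty\asymp(\log n/n)^\gamma+(n\kappa)^{-\gamma}.$$
Stone's $L_2$ rate thus survives exactly when $1/\kappa=O(n^{d/(2k+d)})$. His $L_\infty$ rate survives exactly when $1/\kappa=O(\log n)$.

4. For fixed $\kappa$, the controls add only the term $(p/n)^{k/d+1/q}$. With $k=2$ and $d=1$, Stone's $L_2$ rate holds exactly when $p=O(n^{21/25})$, and his $L_\infty$ rate exactly when $p=O(n^{4/5}\log^{1/5}n)$. A bound containing $\sqrt{p/n}$ would give the $L_2$ rate only for $p=O(n^{1/5})$.

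5. The third term in each theorem arises because the controls can hide a region of volume about $p/\nu$. A similar effect occurs under adversarial corruption; see Zhao and Wan [22]. For regression without a linear part, optimal pointwise deviation bounds under two moments are given by Ben-Hamou and Guyader [3]. We do not determine the exact rates when $2k\le d$, and we do not treat unknown $k$.

## 4 Proofs

Until subsection 4.3 we assume $2k>d$. The symbols $P_n$ and $E_n$ refer to conditioning on the design $(X_i,Z_i)_{i\le n}$. Both estimates have bounded risk, so in the upper bounds we may take $n$ large.

By Taylor's theorem, each $g\in\mathcal H$ is uniformly within $Ch^k$ of an element of $V_h$. For $h=\eta$ call this element $\bar g$. Then
$$\|g-\bar g\|_\infty\le Cn^{-1/2},\qquad|g-\bar g|_2\le C.\tag{4.1}$$
Since all norms on polynomials of degree $k_0$ are equivalent, every $g\in\mathcal H$ and every $h$-cube $Q$ satisfy
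$$\sup_Q|g|\le C_1\Big(h^k+h^{-d}\int_Q|g|\Big).\tag{4.2}$$
If $A=\sup_Q|g|\ge a$, then $\min(g^2,a^2)\ge(a/A)^2g^2$ on $Q$. So (4.2) and the Cauchy–Schwarz inequality give
$$\sup_Q|g|\ge a\ge2C_1h^k\quad\Longrightarrow\quad\int_Q\min(g^2,a^2)\ge ca^2h^d.\tag{4.3}$$

We shall use the norm
$$|y|_*=\min\{|y'|_2+p^{-1/2}|y''|_1:\ y=y'+y''\}\le|y|_2.$$
Its dual norm is $v(\cdot)$. The first lemma is the standard duality behind [8].

**Lemma 1** *Let $|\cdot|$ be a norm on $\mathbb R^n$ and let $\lambda\ge0$. Suppose $g(x)\le a+\lambda|g-\mathbf Zb|$ for all $g\in\mathcal H$ and all $b$. Then some $w$ with $\mathbf Z^Tw=0$ has dual norm at most $\lambda$ and $\operatorname{bias}(w,x)\le a$.*

*Proof.* Let $\mathcal W$ be the set of $w$ with $\mathbf Z^Tw=0$ and dual norm at most $\lambda$. By the Hahn–Banach theorem, $\max_{\mathcal W}w^Tg=\lambda\min_b|g-\mathbf Zb|$. The minimax theorem gives
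$$\min_{\mathcal W}\sup_{\mathcal H}\{g(x)-w^Tg\}=\sup_{\mathcal H}\min_{\mathcal W}\{g(x)-w^Tg\}\le a.$$
Finally, $\mathcal H$ is symmetric. □

The next lemma compares sample and population sizes of linear functions under an arbitrary distribution. Its use of leverages follows the leave-one-out arguments of Forster and Warmuth [9] and Mourtada, Vaškevičius and Zhivotovskiy [11].

We need two covering bounds. Let $A$ be a matrix with Frobenius norm $F$, and let $B_1,B_2$ be the unit balls of $\ell_1,\ell_2$. Let $\mathcal N(\cdot,\rho)$ denote the Euclidean covering number at radius $\rho$. With an absolute constant $C$,
$$\log\mathcal N(AB_2,\rho)\le CF^2/\rho^2,\qquad\log\mathcal N(AB_1,\rho)\le CF/\rho.\tag{4.4}$$
The first is Sudakov's inequality [18, Appendix A.2]. The second follows from the convex hull bound of Ball and Pajor [2], in the form [18, Theorem 2.6.9]. That result says that if a class with envelope norm $F$ has covering numbers at most $C\epsilon^{-V}$ at radius $\epsilon F$ for $0<\epsilon<1$, then the logarithmic covering numbers of its convex hull are at most $K(C,V)\epsilon^{-2V/(V+2)}$. Apply it with $V=2$ to the columns of $A$ and their negatives. The row norms form an envelope, and at most $\epsilon^{-2}$ columns are longer than $\epsilon F$.

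In any dimension, write $K_t=\sqrt t\,B_2+tB_1$.

**Lemma 2** *Let $U,U_1,\dots,U_{2m}$ be i.i.d. in $\mathbb R^p$. There are absolute constants $c,C$ and an absolute integer $C_0$ such that, for each $t\ge C_0p$, the following holds with probability at least $1-Ce^{-ct}$. For every $b$,*
$$(b^TU_i)_{i\le2m}\in K_t/400\quad\Longrightarrow\quad mE\ell(b^TU)\le t.$$

*Proof.* Add independent copies $U_{2m+1},\dots,U_{3m}$. Let $\delta$ be a small absolute constant and take $C_0\ge\max(8,1/\delta)$.

*Step 1: leverages.* Define
$$\lambda_j(u)=\min\Big\{1,\ \inf\Big\{|w|_2^2:\ \sum_{i\le j}w_iU_i=u\Big\}\Big\},\qquad\xi_j=\lambda_{j-1}(U_j),$$
with $\inf\emptyset=\infty$. Let $H$ be the orthogonal projection onto the column space of the matrix with rows $U_1^T,\dots,U_j^T$. Then $U_j=\sum_iH_{ji}U_i$. If $H_{jj}\le1/2$, solving for $U_j$ shows that $\xi_j\le H_{jj}/(1-H_{jj})$. Hence $\xi_j\le2H_{jj}$ in all cases.

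Condition on the unordered collection $U_1,\dots,U_j$ and on all later vectors. This fixes $\xi_{j+1},\xi_{j+2},\dots$. By exchangeability and $\operatorname{tr}H\le p$, the conditional mean of $\xi_j$ is at most $2p/j$. Since $e^u\le1+2u$ on $[0,1]$, successive conditioning gives
$$E\exp\sum_{m/2<j\le m}\xi_j\le e^{4p}.$$
Let $\bar\lambda_j$ be the integral of $\lambda_j$ under the distribution of $U$. It is nonincreasing in $j$. Since $e^{-u}\le1-u/2$ on $[0,1]$, conditioning on the past gives
$$E\exp\sum_{m/2<j\le m}(\bar\lambda_{j-1}/2-\xi_j)\le1.$$
By Markov's inequality, $m\bar\lambda_m\le16p+8\delta t$ with probability at least $1-2e^{-\delta t}$.

Put $\Lambda=\sum_{m<i\le3m}\lambda_m(U_i)$. Given $U_1,\dots,U_m$, the mean of $e^\Lambda$ is at most $\exp(4m\bar\lambda_m)$. As $p\le\delta t$,
$$P(\Lambda>100\delta t)\le3e^{-\delta t}.\tag{4.5}$$

*Step 2: a net.* Suppose $\Lambda\le100\delta t$. Form a $2m\times m$ matrix $A$ with rows indexed by $m<i\le3m$. Row $i$ is the minimizing $w$ in $\lambda_m(U_i)$ if $\lambda_m(U_i)<1$, and is zero otherwise. The squared Frobenius norm of $A$ is at most $\Lambda$.

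Call $b$ admissible if $y=(b^TU_i)_{i\le m}\in K_t$. We have $(Ay)_i=b^TU_i$ for all but at most $\Lambda$ indices. Put
$$u(b)=\big(\min(|b^TU_i|,1)\big)_{m<i\le3m}.$$
By (4.4), $AK_t$ has a net of radius $\sqrt t/20$ with logarithmic cardinality at most $C(\Lambda+\sqrt{\Lambda t})$. For small $\delta$ we also have $\sqrt\Lambda\le\sqrt t/20$. So the vectors $u(b)$, for admissible $b$, have a net in $[0,1]^{2m}$ of radius $\sqrt t/10$ and cardinality at most $\exp(C\sqrt\delta\,t)$.

*Step 3: symmetrization.* Suppose some $b$ violates the assertion. It is admissible. Since $\sum_i\ell(y_i'+y_i'')\le2|y'|_2^2+2|y''|_1$, the first half of $u(b)$ has norm at most $\sqrt t/10$. Given $U_1,\dots,U_{2m}$, the squared norm of the second half has mean greater than $t$ and variance at most its mean. By Chebyshev's inequality it is at least $t/2$ with probability at least $1/2$.

If this happens and $\Lambda\le100\delta t$, some net point $z=(z',z'')$ has $|z'|_2\le0.2\sqrt t$ and $|z''|_2\ge0.6\sqrt t$. Then
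$$|z''|_2^2-|z'|_2^2\ge0.8|z|_2^2,\qquad|z|_2^2\ge0.36t.$$
Now interchange $U_{m+i}$ and $U_{2m+i}$ independently with probability $1/2$. This preserves the joint distribution, $\Lambda$ and admissibility, and it permutes the coordinates of the net. Since $\sum_i(z_i''^2-z_i'^2)^2\le|z|_2^2$, Hoeffding's inequality bounds the probability of the last display by $e^{-t/10}$ for each net point.

By (4.5), the probability of a violation is therefore at most
$$6e^{-\delta t}+2\exp(C\sqrt\delta\,t-t/10).$$
Choose $\delta$ small. □

Let $m=\lfloor n/3\rfloor$ and $S_0=\{2m+1,\dots,n\}$. Let $\Omega$ be the event that, for every $\eta$-cube $Q$ and every polynomial $u$ of degree at most $k_0$,
$$\#\{i\le n:X_i\in Q\}\le Cn\eta^d,\qquad\sum_{i\in S_0,\,X_i\in Q}u(X_i)^2\ge c_2n\eta^d\sup_Qu^2.\tag{4.6}$$
Apply Bernstein's inequality to the counts and to the entries of the Gram matrices of rescaled monomials. For suitable constants this gives
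$$P(\Omega^c)\le C\eta^{-d}e^{-cn\eta^d}\le Cn^{-2},$$
because $n\eta^d\asymp n^{1-d/(2k)}$ and $2k>d$.

Let $\Pi_0y$ be the least squares fit from $V_\eta$ that uses only the indices in $S_0$. On $\Omega$, let $u$ be either $\Pi y$ or $\Pi_0y$. The normal equations on $Q$ and (4.6) give $\sup_Q|u|\le C(n\eta^d)^{-1}\sum_{X_i\in Q}|y_i|$. Consequently
$$n\|u\|_j^j+|u|_j^j\le C|y|_j^j,\qquad j=1,2.\tag{4.7}$$

The next lemma is the main tool. Roughly, it says that a function which the controls nearly reproduce in the sample must be small outside a set of volume about $p/\nu$. The $\zeta_j$ below are independent random signs.

**Lemma 3** *There is a random variable $N\ge p$, determined by the design, such that*
$$P(\Omega\cap\{N>t\})\le Ce^{-ct},\qquad t\ge C_0p,\tag{4.8}$$
*and the following holds on $\Omega$. For all $a>0$ and all finite families $g_j\in V_\eta$, $b_j\in\mathbb R^p$,*
$$\nu\int\min\Big(\sum_jg_j^2,\ a^2\Big)\le C\Big\{E_\zeta\Big|\sum_j\zeta_j(g_j-\mathbf Zb_j)\Big|_*^2+Na^2\Big\}.$$

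*Proof.* Fix an integer $t\ge C_0p$. Let $\hat\theta$ be the vector of fits $\Pi_0$ to the columns of $\mathbf Z$, and put $U=Z-\hat\theta(X)$. Given the observations in $S_0$, the vectors $U_1,\dots,U_{2m}$ are i.i.d. We work on the intersection of $\Omega$ with the event of Lemma 2. Expectations below are over a new observation $(X,Z)$.

Let $g\in V_\eta$ and $y=g-\mathbf Zb$. Since $\Pi_0$ is linear and reproduces $V_\eta$,
$$g(X)-b^TZ=(\Pi_0y)(X)-b^TU,$$
both at the sample points and at the new observation.

Suppose $|y|_*\le c_0\sqrt t$. Then $y\in c_0K_t$, as $p\le t$. For small $c_0$, (4.7) shows that $(b^TU_i)_{i\le2m}\in K_t/400$. It also shows that $nE\ell((\Pi_0y)(X))\le Ct$. Lemma 2 now gives $nE\ell(g(X)-b^TZ)\le Ct$. By Conditions 2 and 4, $\nu\int\ell(g)\le Ct$.

For general $y$, divide $g$ and $b$ by $\max\{a,|y|_*/(c_0\sqrt t)\}$. We obtain, for all $g\in V_\eta$, $b$ and $a$,
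$$\nu\int\min(g^2,a^2)\le C\big(|g-\mathbf Zb|_*^2+ta^2\big).\tag{4.9}$$
Let $N$ be the least integer $t\ge C_0p$ for which (4.9) holds. Then (4.8) follows.

Finally, apply (4.9) to $\sum\zeta_jg_j$ and $\sum\zeta_jb_j$, and average over the signs. By the Paley–Zygmund inequality, $(\sum\zeta_jg_j(x))^2\ge\frac12\sum g_j(x)^2$ with probability at least $1/12$. □

By (4.8), each moment of $(N/p)1_\Omega$ is bounded. The next lemma limits how widely $p$ controls can spread their effect.

**Lemma 4** *Let $|\cdot|$ be either $|\cdot|_2$ or $|\cdot|_*$. In the second case assume $nh^d\ge p$. On $\Omega$ there are numbers $\alpha_Q\ge0$, determined by the design, such that*
$$h^{-d}\int_Q|g|\le C\{(nh^d)^{-1/2}+\alpha_Q\}(1+|g-\mathbf Zb|)$$
*for all $g\in\mathcal H$, all $b$ and all $h$-cubes $Q$. Moreover, $\nu h^d\sum_Q\alpha_Q^2$ is at most $CN$ in the first case and $CN^3$ in the second.*

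*Proof.* On the column space of $\mathbf Z$ define a norm by $[y]^2=|y-\Pi y|^2+|y|^2/n$. In the first case choose an orthonormal basis $(y_j)$ and put $J=1$. In the second case choose an Auerbach basis, that is, unit vectors whose coordinate functionals have norm one, and put $J=p$. In both cases the squared coordinates of $y$ sum to at most $J[y]^2$.

Set $\Theta^2=\min\{1,\sum_j(\Pi y_j)^2\}$. We have $E_\zeta|\sum\zeta_j(\Pi y_j-y_j)|_*^2\le Jp$, by orthogonality of the signs in the first case and by the triangle inequality in the second. Lemma 3 gives $\nu\int\Theta^2\le C(Jp+N)$. Hence the numbers $\alpha_Q=\sqrt J\,h^{-d}\int_Q\Theta$ satisfy the last assertion.

For the first assertion we may scale $g$ and $b$ down so that $y=\mathbf Zb$ satisfies $|g-y|\le1$. By (4.1), $|\bar g-y|\le C$. Since $y-\Pi y=(I-\Pi)(y-\bar g)$ and $|y|\le L\sqrt n+1$, (4.7) gives $[y]\le C$. Thus, pointwise,
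$$|g|\le\min(|\Pi y|,L)+|g-\Pi y|\le C\sqrt J\,\Theta+Cn^{-1/2}+|\Pi(\bar g-y)|.$$
By (4.7), the average of the last term over $Q$ is at most $C(nh^d)^{-1/2}$ in the first case. In the second case there is an additional term $C\sqrt p/(nh^d)$, which is at most $C(nh^d)^{-1/2}$. □

### 4.1 Proof of Theorem 1

*Upper bound.* Define
$$\omega(x)=\sup\{g(x):\ g\in\mathcal H,\ \min_b|g-\mathbf Zb|_2\le1\}\le L.$$
By scaling, $g(x)\le\omega(x)(1+|g-\mathbf Zb|_2)$ for all $g\in\mathcal H$ and all $b$. Lemma 1 therefore gives
$$\operatorname{bias}(w(x),x)^2+|w(x)|_2^2\le2\omega(x)^2.$$
By the Marcinkiewicz–Zygmund inequality and Condition 3, $E_n|w^T\varepsilon|^q\le C|w|_2^q$. It follows that
$$E_n\|\hat\phi-\phi\|_q\le C\|\omega\|_q.\tag{4.10}$$

We bound $\omega$ on $\Omega$. Suppose $\nu h^{2k+d}\ge1$, and put $a=Ah^k$ with $A\ge2C_1$. Let $Q_1,\dots,Q_s$ be the $h$-cubes on which $\omega$ somewhere exceeds $a$. Choose $g_j\in\mathcal H$ and $b_j$ with $\sup_{Q_j}|g_j|>a$ and $|g_j-\mathbf Zb_j|_2\le1$. By (4.3), (4.1) and Lemma 3,
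$$csa^2h^d\le\int\min\Big(\sum_jg_j^2,a^2\Big)\le2\int\min\Big(\sum_j\bar g_j^2,a^2\Big)+\frac{Cs}n\le\frac{C(s+Na^2)}\nu.$$
Since $\nu a^2h^d\ge A^2$, a large constant $A$ lets us absorb the term $Cs/\nu$. Hence
$$sh^d\le C_2N/\nu.$$

We use this twice. With $h=1/\lfloor\nu^{1/(2k+d)}\rfloor$, it gives a level $a_0\asymp\nu^{-\gamma}$ such that $\{\omega>a_0\}$ has volume at most $C_2N/\nu$. If $h$ is also large enough that $h^d>C_2N/\nu$, it gives $s=0$. Therefore
$$\|\omega\|_\infty\le C\{\nu^{-\gamma}+(N/\nu)^{k/d}\}.$$
If no such $h\le1$ exists, this bound follows from $\omega\le L$. Combining the two conclusions,
$$\|\omega1\{\omega>a_0\}\|_q\le C\{\nu^{-\gamma}+(N/\nu)^{k/d}\}(N/\nu)^{1/q}.\tag{4.11}$$

Next apply (4.2) and the first case of Lemma 4 with $h\asymp n^{-1/(2k+d)}$. They give $\omega\le C(n^{-\gamma}+\alpha_Q)$ on each $h$-cube $Q$. Also
$$h^d\sum_Q\min(\alpha_Q,a_0)^q\le\min\{a_0^q,\ Ca_0^{q-2}N/\nu\}.$$
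Thus
$$\|\min(\omega,a_0)\|_q\le Cn^{-\gamma}+C\nu^{-\gamma}\min\{1,N\nu^{-d/(2k+d)}\}^{1/q}.\tag{4.12}$$

Take expectations in (4.10)–(4.12), using the moment bounds for $N/p$. The term $\nu^{-\gamma}(p/\nu)^{1/q}$ is dominated by the second term of the theorem. The event $\Omega^c$ contributes at most $Cn^{-2}$. This proves the upper bound.

*Lower bound.* Take $X$ uniform and the errors independent $N(0,\sigma_0^2)$, with $\sigma_0>0$ chosen to satisfy Condition 3. Fix a smooth function $\chi$, supported inside the unit cube, with $0\le\chi\le1$ and $\max\chi=1$. Let $\chi_Q$ be its rescaling to a cube $Q$. For disjoint cubes of side $h$, any sum of these functions with coefficients bounded by $a=c'h^k$ belongs to $\mathcal H$, provided the constant $c'$ is small. We use the standard bounds of Assouad, Fano and Le Cam [17, Chapter 2].

*Construction A.* Choose $s=\min(p,h^{-d})$ of the $h$-cubes. Let $D\in\{0,1\}$ be independent of $X$, with $P(D=0)=\kappa$, and set
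$$Z=D\,(\chi_{Q_1}(X),\dots,\chi_{Q_s}(X),0,\dots,0)^T.$$
Condition 4 holds because $Z=0$ when $D=0$. For $z\in\{0,1\}^s$ take $\phi_z=a\sum z_j\chi_{Q_j}$ and $\beta_j=-az_j$. The mean response is $(1-D)\phi_z(X)$. So the Kullback–Leibler divergence between two sample distributions is
$$\nu\|\phi_z-\phi_{z'}\|_2^2/(2\sigma_0^2).\tag{4.13}$$

Take $h=1/\lceil\nu^{1/(2k+d)}\rceil$. For small $c'$, (4.13) is at most $1/8$ when $z$ and $z'$ differ in one coordinate. By Assouad's lemma, for any estimate of $z$, the number $H$ of wrong coordinates has $EH\ge cs$ for some $z$. Given an estimate $T$ of $\phi$, estimate each $z_j$ by minimum $L_q$ distance on $Q_j$. Then
$$\|T-\phi_z\|_q\ge ca(Hh^d)^{1/q}\ge ca(sh^d)^{1/q}H/s.$$
This yields the second term of the theorem. The same argument with $Z=0$, $s=h^{-d}$ and $n$ in place of $\nu$ yields the first.

*Construction B.* Let $Q$ be a cube of side $h$ with $h^d=p/(4\nu)$. Let $X$, $D\in\{0,1\}$ and $G$ be independent, with $P(D=0)=2\kappa$ and $G\sim N(0,I_{p-1})$. Set
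$$Z=\big(D\chi_Q(X),\ (1-D)1_Q(X)G^T\big)^T.$$
Given $X$ and $D=0$, the variable $b^TZ$ is symmetric. Hence $|g(X)-b^TZ|\ge|g(X)|$ with conditional probability at least $1/2$, and Condition 4 holds.

For $z\in\{0,1\}$ take $\phi=za\chi_Q$ and $\beta=(-za,\beta')$, and give $\beta'$ the prior $N(0,\rho^2I_{p-1})$. The mean response vanishes outside the index set $S=\{i:X_i\in Q,\ D_i=0\}$. Since $E\#S=p/2$, we have $\#S\le p-1$ with probability at least $1/2$. In that case the matrix $G_S$ with rows $G_i^T$, $i\in S$, has full row rank almost surely.

Given $(X_i,D_i,G_i)_{i\le n}$, the responses in $S$ are normal with covariance $\rho^2G_SG_S^T+\sigma_0^2I$ under both mixtures. Their means do not depend on $\rho$. On the event just described, the conditional total variation distance therefore tends to zero as $\rho\to\infty$. So the distance between the two mixtures has upper limit at most $1/2$. Le Cam's bound gives
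$$R_q\ge c\|a\chi_Q\|_q\ge c(p/\nu)^{k/d+1/q},\qquad2\le q\le\infty.\tag{4.14}$$
This is the third term. □

### 4.2 Proof of Theorem 2

We first bound the error of the preliminary fit.

**Lemma 5** *On $\Omega$ there is a random variable $W\ge0$ with $E_nW\le C$ such that, with conditional probability at least $1-Cn^{-2}$,*
$$\sum_iw_i^2(\hat\mu_i-\mu_i)^2\le Wv(w)^2\quad\text{for all }w\in\mathbb R^n.$$

*Proof.* Put $y=\mathbf Z(\tilde b-\beta)$. The vector $(I-\Pi)y$ is the orthogonal projection of $\varepsilon+\phi-\bar\phi$ onto the column space of $(I-\Pi)\mathbf Z$, which has dimension at most $p$. Define
$$g_0=\bar\phi-\Pi y\in V_\eta,\qquad e=\phi-\bar\phi-(I-\Pi)y.$$
Then $\mu-\mathbf Z\tilde b=g_0+e$, and $E_n|e|_2^2\le Cp$ by (4.1). With $u=\tilde g-g_0$, we have $\hat\mu-\mu=u-e$.

Call $i$ large if $|\varepsilon_i|>A$, where $A$ is a large constant. By the inequalities of Chebyshev and Hoeffding, with conditional probability at least $1-Cn^{-2}$ each $\eta$-cube contains at most $c_2n\eta^d/4$ large indices. Assume this.

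On each $\eta$-cube $Q$, the definition of $\tilde g$ gives
$$\sum_{X_i\in Q}\big(|\varepsilon_i+e_i-u(X_i)|-|\varepsilon_i+e_i|\big)\le0.$$
A summand is at least $-|u(X_i)|$ if $i$ is large, and at least $|u(X_i)|-2A-2|e_i|$ otherwise. By (4.6), $\sum_{X_i\in Q}|u(X_i)|\ge c_2n\eta^d\sup_Q|u|$. Hence
$$\sup_Q|u|\le C+C(n\eta^d)^{-1}\sum_{X_i\in Q}|e_i|.$$
By (4.6) and the Cauchy–Schwarz inequality, $|\hat\mu_i-\mu_i|\le C+e_i'$ for a vector $e'$ with $|e'|_2\le C|e|_2$. Take $W=C(1+|e|_2^2/p)$. □

*Upper bound.* The asserted rate is of order $h_0^k$, so the case $h_0>1$ is trivial. Otherwise $h_0\le h\le2h_0$, and (2.1) gives
$$nh^{2k+d}\ge\log n,\qquad\nu h^{2k+d}\ge\log(ep),\qquad\nu h^d\ge Mp.\tag{4.15}$$
Let $\Omega'=\Omega\cap\{N\le c_3\nu h^d\}$, where $c_3$ is a small constant and $M\ge C_0/c_3$. By (4.8) and (4.15),
$$P(\Omega'^c)\le Cn^{-2}+Ce^{-c\nu h^d}\le Ch^k.$$
The loss is at most $2L$. We may therefore ignore $\Omega'^c$ and the exceptional event of Lemma 5.

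*The weights.* Let $g\in\mathcal H$, $\rho=|g-\mathbf Zb|_*$ and $a=\|g\|_\infty$. If $a\ge2C_1h^k$, then (4.3), (4.1) and Lemma 3 give
$$c\nu a^2h^d\le C\{(1+\rho)^2+Na^2\}.$$
For small $c_3$ this implies $a\le C(\nu h^d)^{-1/2}(1+\rho)$. Combining it with (4.2) and the second case of Lemma 4, we obtain, for every $h$-cube $Q$,
$$\sup_Q|g|\le Ch^k+\lambda_Q(1+\rho),\qquad\lambda_Q=C\min\{(\nu h^d)^{-1/2},\ (nh^d)^{-1/2}+\alpha_Q\}.$$
Here $\lambda_Q\le Ch^k$, and the constants do not depend on $M$. By Lemma 1, for large $M$ the constraints in step 2 of Section 2 are feasible at each node $x\in Q$, and the chosen weights have $v(w)\le\lambda_Q$.

If $w=0$, the error at the node is at most $Mh^k$. Otherwise put $t_x=h^{2k}/v(w)^2$. With $\pi_Q=\min(1,\nu h^d\alpha_Q^2)$, (4.15) and Lemma 4 give
$$t_x\ge c\min\{\log n,\ \log(ep)/\pi_Q\},\qquad\sum_Q\pi_Q\le CN^3.\tag{4.16}$$

*The error at a node.* Put $\xi_i=w_i\varepsilon_i$ and $\delta_i=w_i(\hat\mu_i-\mu_i)$. The value (2.2) equals
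$$w^T\phi+\sum_i\{\delta_i+\psi_\tau(\xi_i-\delta_i)\}.$$
The quantity $|\delta+\psi_\tau(\xi-\delta)-\psi_\tau(\xi)|$ is at most $|\delta|$, and it vanishes when $|\xi|,|\delta|\le\tau/2$. It is therefore at most $\tau1\{|\xi|>\tau/2\}+2\delta^2/\tau$. By Lemma 5 and the choice of $\tau$, the error at $x$ is at most
$$(M+2W)h^k+T_x,\qquad T_x=\Big|\sum_i\psi_\tau(\xi_i)\Big|+\tau\sum_i1\{|\xi_i|>\tau/2\}.\tag{4.17}$$

For either choice of sign, the variables $\varphi_i=\pm\psi_\tau(\xi_i)/\tau+1\{|\xi_i|>\tau/2\}$ are conditionally independent and bounded by 2. Since $E_n\xi_i=0$ and $|\psi_\tau(\xi)-\xi|\le\xi^2/\tau$,
$$|E_n\varphi_i|+E_n\varphi_i^2\le Cw_i^2/\tau^2.$$
Also $v(w)^2/\tau^2=h^k/\tau=t_x$. Hence $E_n\exp(T_x/\tau)\le2\exp(C_3t_x)$, and
$$P_n\{T_x>(C_3+u)h^k\}\le2e^{-ut_x},\qquad u>0.$$

*The maximum over nodes.* There are at most $Cn$ nodes. For $y\ge1$ and $0<\pi\le1$ we have $e^{-y/\pi}\le\pi e^{-y}$. So (4.16) gives, for $u$ larger than a constant,
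$$P_n\{\max_xT_x>(C_3+u)h^k\}\le Cn^{1-cu}+CN^3(ep)^{-cu}.$$
Since $E(N^31_\Omega)\le Cp^3$, the expectation of the right side over $\Omega'$ is at most $C2^{-cu}$ once $cu\ge3$. Integration gives $E(1_{\Omega'}\max_xT_x)\le Ch^k$.

The uniform error of the interpolant is at most a constant times the sum of $h^k$ and the largest error at a node. Truncation to $[-L,L]$ does not increase it. By (4.17), $E\|\tilde\phi-\phi\|_\infty\le Ch^k$.

*Lower bound.* The third term is (4.14). For the second, use Construction A with
$$h=1/\big\lceil(\nu/\log(ep))^{1/(2k+d)}\big\rceil,$$
and let $z$ range over zero and the $s$ unit vectors. Since $p\le\nu$, we have $h^{-d}\ge(p/\log(ep))^{d/(2k+d)}$. Hence $\log(s+1)\ge c\log(ep)$.

For small $c'$, all the divergences (4.13) are at most $\log(s+1)/10$. The functions are $a$ apart in $L_\infty$. Fano's inequality, or Le Cam's bound if $s=1$, gives
$$R_\infty\ge ca\ge c(\log(ep)/\nu)^\gamma.$$
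Taking $Z=0$ and replacing both $p$ and $\nu$ by $n$ in this argument gives the first term. □

### 4.3 Proof of Theorem 3

We use a random sign mixture of the kind used by Robins et al. [13]. Choose powers of $1/2$ satisfying $h\asymp n^{-2/(2k+d)}$ and $\rho\asymp h^{2\gamma}$, so that $\rho^{k+d/2}\asymp h^k$. Put $\Gamma=\int\chi^2$. For large $n$ we have $h\le\rho$ and $\rho^d\le\min(\Gamma,1/2)$.

Let $Q$ be a $\rho$-cube, and let $Q_j$ be the $h$-cubes outside it. Take $X$ uniform. Given signs $z_j$, let $D=\pm1$ have conditional mean $z_j/2$ at every point of $Q_j$, and let $D=1$ on $Q$. Set
$$Z=\chi_Q(X)+\rho^{d/2}D\sum_j\chi_{Q_j}(X).$$

To check Condition 4, put $I=E\ell(g(X)-bZ)$ and $t=b\rho^{d/2}$. Outside $Q$, we have $|g(X)-bZ|=|g(X)|+|bZ|$ with conditional probability at least $1/4$. Since $\ell(t\chi)\ge\ell(t)\chi^2$, this gives
$$\int_{Q^c}\ell(g)\le4I,\qquad\Gamma\ell(t)\le8I.$$
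On $Q$,
$$\int_Q\ell(g)\le2I+2\min(t^2\Gamma,\rho^d)\le2I+2\Gamma\ell(t)\le18I.$$
So Condition 4 holds with $\kappa=1/22$.

Put $a=c'\rho^k$ and $\delta=a\rho^{d/2}\asymp c'h^k$. Under the null hypothesis let $\beta=0$ and $\phi=0$. Under the alternative let
$$\beta=a,\qquad\phi=-a\chi_Q-2\delta\sum_jz_j\chi_{Q_j}.$$
For small $c'$ this function lies in $\mathcal H$, and $\|\phi\|_\infty\ge a$. The mean response under the alternative is zero on $Q$ and equals $\delta\chi_{Q_j}(X)(D-2z_j)$ on $Q_j$. Under both hypotheses let $Y=\pm\sigma$ have the prescribed conditional mean, which is possible once $3\delta\le\sigma$. Condition 3 then holds with $r=2$.

Give the $z_j$ independent uniform priors under both hypotheses. Condition on $(X_i,D_i)_{i\le n}$, whose distribution is the same under the two mixtures. The signs remain independent, so the likelihood ratio of the responses is a product of factors $\mathcal L_j$, one for each $Q_j$.

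Let $n_j$ be the number of observations in $Q_j$. If $n_j=1$, the conditional mean of $z_j$ is $D_i/2$, so the response is a fair sign under both mixtures. Thus $\mathcal L_j=1$ whenever $n_j\le1$. In general, take two independent draws $z,z'$ from the conditional distribution of $z_j$. The conditional second moment under the null is
$$E_0\mathcal L_j^2=E_{z,z'}\prod_{X_i\in Q_j}\Big\{1+\frac{\delta^2}{\sigma^2}\chi_{Q_j}(X_i)^2(D_i-2z)(D_i-2z')\Big\}\le\exp(9n_j\delta^2/\sigma^2).$$
The Kullback–Leibler divergence between the mixtures is therefore at most
$$E\sum_j\log E_0\mathcal L_j^2\le\frac{9\delta^2}{\sigma^2}E\sum_jn_j1\{n_j\ge2\}\le\frac{9\delta^2}{\sigma^2}n^2h^d\le Cc'^2.$$
For small $c'$, Pinsker's inequality and Le Cam's bound give $R_\infty\ge ca\asymp n^{-4\gamma^2}$. Finally, $2k<d$ is equivalent to $\gamma<1/4$, and hence to $4\gamma^2<\gamma$. □
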